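# The Evaluation Complexity of Diagonally Scaled Monotone and $P_*(\kappa)$ Mixed Complementarity Problems on a Bounded Box

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the cost of two standard weakenings of monotonicity in the mixed complementarity problem, for a Lipschitz mapping on a bounded box that is accessed by evaluations at feasible points. If the mapping becomes monotone after an unknown positive row scaling, then $O(n^3\log(n/\epsilon))$ evaluations give residual $\epsilon$, however ill-conditioned the scaling is. For nonlinear $P_*(\kappa)$ mappings with any fixed $\kappa>0$, no polynomial bound exists. Every randomized method needs $n^n$ evaluations in the worst case to obtain $O(n^2\log n)$ digits, even if the mapping is $C^\infty$ and all its derivatives are supplied. For fixed $n$ and $\kappa>0$ the complexity is $\Theta(\log^n(1/\epsilon))$. We also locate the transition. For fixed $n$ and $\kappa=\epsilon^a$, where $a>0$ and $1/(2a)$ is not an integer, the exact exponent of $\log(1/\epsilon)$ is $\min\{n,\lceil 1/(2a)\rceil\}$.

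*Mathematics subject classification:* 90C33, 65H10, 65Y20.
*Key words:* Mixed complementarity problems, $P_*(\kappa)$ mappings, Feasible methods, Global convergence, Lower bounds.

## 1. Introduction

Let $K=[0,1]^n$ and $F:K\to R^n$. The mixed complementarity problem (MCP) asks for $x\in K$ such that, for every $i$,

$$x_i>0\ \Rightarrow\ F_i(x)\le 0,\qquad x_i<1\ \Rightarrow\ F_i(x)\ge 0. \tag{1}$$

Equivalently, $e(x):=x-[x-F(x)]^+$ vanishes, where $[\cdot]^+$ is the projection onto $K$. We call $x\in K$ an *$\epsilon$-solution* if $\|e(x)\|_\infty\le\epsilon$. Throughout, $F$ is 1-Lipschitz. Every Lipschitz problem on a bounded box can be rescaled to this form.

Han [8], building on Solodov and Svaiter [17], gave a Newton-type method with feasible iterates whose whole sequence converges for every solvable continuous monotone MCP. He compared it with methods that need only the weaker $P_0$ property but guarantee less. This raises the question of how much monotonicity a feasible, regularity-free method really needs. Conditions (1) are unchanged when the $F_i$ are multiplied by positive numbers. Monotonicity, and the separating hyperplanes used in [8], do not survive such a change.

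Put $\varphi_\kappa(s)=s+4\kappa\max\{s,0\}$. Let $\mathcal P_n(\kappa)$ be the class of 1-Lipschitz mappings for which there are weights $d_1,\dots,d_n>0$ with

$$\sum_{i=1}^n d_i\,\varphi_\kappa\big((x_i-y_i)(F_i(x)-F_i(y))\big)\ge 0,\qquad \forall x,y\in K. \tag{2}$$

The weights are not given to the method. For $\kappa=0$, (2) is monotonicity after a diagonal scaling, as in Rosen's theory of concave games [15]. The scaling may have to be arbitrarily ill-conditioned: $F(x)=\frac12(\eta x_1,\ x_1+\eta x_2)$ needs $d_1/d_2\ge 1/(4\eta^2)$. With all $d_i=1$, (2) defines the $P_*(\kappa)$ mappings [11, 18], and $\kappa$ is called the handicap. These mappings are monotone up to weights in $[1,1+4\kappa]$ that may depend on the pair $x,y$.

Known results suggest that a bounded handicap is harmless. Linear $P_*(\kappa)$ problems are solvable in time polynomial in the input length and $\kappa$ [11], and Ma, Végh and Vladu [14] recently reduced the dependence to $\sqrt{1+\kappa}$. E.-Nagy and Végh (see [14, Section 1.2]) allow an unknown row scaling in the linear case. Interior-point bounds extend to nonlinear $P_*(\kappa)$ mappings under conditions of scaled Lipschitz type [10, 12]. For monotone mappings, the ellipsoid method makes such conditions unnecessary [13, 1]. We show that for $\kappa>0$ they cannot simply be dropped.

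Let $N(n,\kappa,\epsilon)$ be the least number of evaluations with which a randomized method finds an $\epsilon$-solution, with probability at least $1/2$, for every $F\in\mathcal P_n(\kappa)$. An evaluation at $x\in K$ returns the germ of $F$ at $x$, and hence all derivatives that exist there. Our upper bounds are attained by deterministic methods that use values of $F$ only.

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following hold for $n\ge1$ and $0<\epsilon\le1/2$.*

*(i) Let $0\le\kappa\le1/6$, and let $q$ be the least positive integer with $60n(4\kappa)^{2q}\le\epsilon$. Then*
$$N(n,\kappa,\epsilon)\le\big(Cqn^4\log(n/\epsilon)\big)^q .$$
*If $q=1$, then $N(n,\kappa,\epsilon)\le Cn^3\log(n/\epsilon)$.*

*(ii) For every $\kappa\ge0$, $\ N(n,\kappa,\epsilon)\le\big(Cn^2\log(n/\epsilon)\big)^n$.*

*(iii) Let $0<\kappa\le1$, let $q\in\{1,\dots,n\}$, and suppose that $b:=\log(\kappa^{2q-2}/\epsilon)\ge Cq^2\log(q+1)$. Then*
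$$N(n,\kappa,\epsilon)\ge (cb/q)^q .$$
*This holds already for $C^\infty$ mappings that satisfy (2) with all $d_i=1$ and have a unique solution, which is interior and has a nonsingular Jacobian.*

The theorem has the following consequences.

a). An unknown scaling preserves polynomial complexity, with a bound that does not involve the weights. This holds for $\kappa=0$ and, more generally, for $\kappa\le\sqrt{\epsilon/(960n)}$.

b). For no fixed $\kappa>0$ is there a bound polynomial in $n$ and $\log(1/\epsilon)$. Taking $q=n$ in (iii), we see that $n^n$ evaluations are needed at an accuracy with $\log(1/\epsilon)=O(n^2\log n)$.

c). For fixed $n$ and $\kappa>0$, the complexity is $\Theta(\log^n(1/\epsilon))$. In the worst case, no Newton-type, smoothing or interior-point method improves on the order of nested bisection.

d). Fix $n$ and $a>0$ with $1/(2a)$ not an integer. Then, as $\epsilon\to0$,
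$$N(n,\epsilon^a,\epsilon)=\Theta\Big(\big(\log(1/\epsilon)\big)^{\min\{n,\lceil1/(2a)\rceil\}}\Big).$$
Indeed, for small $\epsilon$ the integer in (i) is $\lceil1/(2a)\rceil$, and in (iii) we have $b=(1-2a(q-1))\log(1/\epsilon)$.

Several ingredients come from earlier work. Letting the ellipsoid method search over unknown weights follows E.-Nagy and Végh and the treatment of harmonic games in [1]. The extragradient step inside the ellipsoid method also comes from [1]. Our separating vector at the innermost level is, up to a positive factor, the vector in [8, (12)] with $G^k=0$, applied to a regularized problem. Nested bisection is a standard tool for fixed points [16, 6]. Forcing a new inner search for each outer comparison is the idea behind the $\log^2$ lower bound for Tarski fixed points [4]. The exponential lower bound of [9] concerns general Lipschitz mappings. By contrast, fixed points of $\ell_\infty$-contractions, which give another subclass of $P_0$ problems, need only polynomially many evaluations [3].

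We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. For $D=\mathrm{diag}(d_i)$ we put $\langle x,y\rangle_D=x^\top Dy$, with norm $\|\cdot\|_D$. The center of $K$ is $x^0$, and logarithms are natural.

## 2. Preliminaries

In this section $F$ satisfies (2) with the weight matrix $D$. In particular $F$ is a $P_0$ function: for $x\ne y$ there is an $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$. The first lemma is a quantitative form of a familiar argument for such functions, cf. [5].

**Lemma 2.1.** *Let $\mu>0$, $r\ge0$, $x,x'\in K$ and $X=x-x'$. Suppose that for each $i$ either $|X_i|\le r$ or*
$$X_i\big(F_i(x)-F_i(x')+\mu X_i\big)\le\mu r|X_i| .$$
*Then $\|X\|\le\sqrt n\,(1+\sqrt n/\mu)^n\,r$.*

*Proof.* Order the indices so that $|X_1|\ge\dots\ge|X_n|$, and put $X_{n+1}=0$. Suppose $|X_k|>r$. Let $x''$ agree with $x$ in the first $k$ coordinates and with $x'$ in the others. The $P_0$ property gives an $i\le k$ with $X_i(F_i(x'')-F_i(x'))\ge0$. Since $|F_i(x)-F_i(x'')|\le\sqrt n|X_{k+1}|$, the hypothesis yields
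$$|X_k|\le|X_i|\le r+\sqrt n\,|X_{k+1}|/\mu .$$
This bound on $|X_k|$ also holds when $|X_k|\le r$. Backward induction gives $|X_1|\le r(1+\sqrt n/\mu)^n$. ∎

For $\mu>0$ and $y\in R^n$, let $J_\mu(y)$ be the solution of the MCP for the mapping $x\mapsto F(x)+\mu(x-y)$. Thus

$$x=J_\mu(y)\iff x=[y-F(x)/\mu]^+ . \tag{3}$$

It exists by Brouwer's theorem and is unique by Lemma 2.1. The projection acts coordinatewise, so $\|e(J_\mu(x^0))\|_\infty\le\mu/2$. Since $e$ is 3-Lipschitz, for $x\in K$ we have

$$\mu\le\epsilon,\quad \|x-J_\mu(x^0)\|\le\epsilon/6\quad\Longrightarrow\quad\|e(x)\|_\infty\le\epsilon. \tag{4}$$

Put $M_\mu=2$ for $\mu\ge2$, and $M_\mu=\sqrt n(1+\sqrt n/\mu)^n$ for $\mu<2$.

**Lemma 2.2.** *The mapping $J_\mu$ is $M_\mu$-Lipschitz for $\|\cdot\|$. If $\kappa<1/4$, it is $(1-16\kappa^2)^{-1/2}$-Lipschitz for $\|\cdot\|_D$.*

*Proof.* Let $x=J_\mu(y)$, $x'=J_\mu(y')$, $X=x-x'$ and $Y=y-y'$. The complementarity conditions give

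$$X_i(F_i(x)-F_i(x'))\le\mu X_i(Y_i-X_i),\qquad i=1,\dots,n. \tag{5}$$

Summing gives $(\mu-1)\|X\|\le\mu\|Y\|$, which settles the case $\mu\ge2$. For $\mu<2$, apply Lemma 2.1 with $r=\|Y\|$.

Put $W=Y-X$. The function $\varphi_\kappa$ is increasing and positively homogeneous, so (2) and (5) imply $\sum_i d_i\varphi_\kappa(X_iW_i)\ge0$. Hence $\langle X,W\rangle_D\ge-4\kappa\|X\|_D\|W\|_D$, and
$$\|Y\|_D^2\ge\|X\|_D^2-8\kappa\|X\|_D\|W\|_D+\|W\|_D^2\ge(1-16\kappa^2)\|X\|_D^2 .\qquad ∎$$

The quadratic dependence on $\kappa$ is essential below. For matrices, an exact formula of this kind is given in [14, Theorem 1.1].

We shall use the following standard fact twice. On a convex set with nonempty interior, the Lipschitz constant of a Lipschitz mapping is the essential supremum of the operator norm of its Jacobian.

**Lemma 2.3.** *If $\kappa\le1/4$, then $F$ is $5n$-Lipschitz for $\|\cdot\|_D$.*

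*Proof.* At an interior point of differentiability let $B=D^{1/2}F'(x)D^{-1/2}$. By (2), $\sum_k\varphi_\kappa(z_k(Bz)_k)\ge0$ for all $z$. If $d_i\le d_j$, then $|B_{ij}|\le1$. So $|B_{ij}|>1$ implies $|B_{ji}|\le1$. In that case take $z_i=1$, $z_j=-\mathrm{sign}\,B_{ij}$, and all other entries zero. We obtain $1-|B_{ij}|+2(1+4\kappa)\ge0$. Thus all entries of $B$ have modulus at most 5, and $\|B\|\le5n$. ∎

The next lemma removes the condition number of $D$ from our bounds.

**Lemma 2.4.** *Let $D$ be a positive diagonal matrix, $M\ge1$ and $0<\tau\le1$. There is a diagonal matrix $\tilde D$, with entries in $[(\tau/(nM))^{2n},1]$, that has the following property. If a mapping $\Phi$ from $K$ or $R^n$ to $R^n$ is $M$-Lipschitz for $\|\cdot\|$ and $\lambda$-Lipschitz for $\|\cdot\|_D$, then it is $(\lambda+\tau)$-Lipschitz for $\|\cdot\|_{\tilde D}$.*

*Proof.* Order the numbers $s_i=\sqrt{d_i}$ decreasingly. Define
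$$\tilde s_1=1,\qquad \tilde s_k/\tilde s_{k+1}=\min\{s_k/s_{k+1},\ nM/\tau\},\qquad \tilde D=\mathrm{diag}(\tilde s_i^{\,2}).$$
Let $r_k=(\tilde s_k/\tilde s_{k+1})/(s_k/s_{k+1})\in(0,1]$. For $i\le j$ put $\pi_{ij}=\pi_{ji}=r_ir_{i+1}\cdots r_{j-1}$. Choose random signs $\xi_1,\dots,\xi_n$ such that the products $\xi_k\xi_{k+1}$ are independent with means $r_k$. Then $\mathbb E\,\xi_i\xi_j=\pi_{ij}$.

At an interior point of differentiability let $B=D^{1/2}\Phi'D^{-1/2}$ and $\tilde B=\tilde D^{1/2}\Phi'\tilde D^{-1/2}$. The matrix $(\pi_{ij}B_{ij})$ is the mean of $\mathrm{diag}(\xi)\,B\,\mathrm{diag}(\xi)$, so its norm is at most $\lambda$.

If $i\le j$ or $\pi_{ij}=1$, then $\tilde B_{ij}=\pi_{ij}B_{ij}$. Otherwise $i>j$ and one of the ratios between $j$ and $i$ has been capped. Then $\tilde s_i/\tilde s_j\le\tau/(nM)$, and
$$|\tilde B_{ij}-\pi_{ij}B_{ij}|=(1-\pi_{ij}^2)|\tilde B_{ij}|\le\tau/n .$$
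Hence $\|\tilde B\|\le\lambda+\tau$. ∎

## 3. The Algorithm

Let $\kappa\le1/6$ and $\epsilon\le1/2$ be given. Define
$$\mu_0=60n,\qquad t=\max\{16\kappa^2,\ \epsilon/\mu_0\},\qquad \mu_j=t^j\mu_0,\qquad\tau=t/4,$$
$$\omega_j=\big(\tau/(nM_{\mu_{j-1}})\big)^{2n},\qquad\alpha_j=\tau\sqrt{\omega_j}/4 .$$
Then $t\le1/2$, and the integer $q$ of Theorem 1.1(i) is the first index with $\mu_q\le\epsilon$. For $1\le j\le q$, $y\in K$ and $0<\rho\le1$, the following procedure approximates $J_{\mu_j}(y)$ to within $\rho$.

**Algorithm 3.1.** *(The procedure $\mathrm{SOLVE}(j,y,\rho)$.)*

**Step 0** *(Initialization)*

Let $E$ be the ball of radius $\sqrt{2n}$ about the origin in the space of pairs $(d,w)\in R^n\times R^n$.

**Step 1** *(Feasible trial point)*

Let $(\bar d,\bar w)$ be the center of $E$. If $\bar w_i\le0$ for some $i$, set $\ell(d,w)=w_i$ and go to Step 4. If $\bar w_i\ge\bar d_i$ for some $i$, set $\ell(d,w)=d_i-w_i$ and go to Step 4. Otherwise set $x_i=\bar w_i/\bar d_i$ for all $i$.

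**Step 2** *(Separating vector)*

If $j=1$, compute
$$\bar x=[ty+(1-t)x-F(x)/\mu_0]^+,\qquad v=x-\bar x+\frac{F(\bar x)-F(x)}{(1-t)\mu_0}.$$
If $j>1$, compute
$$v=x-\mathrm{SOLVE}\big(j-1,\ ty+(1-t)x,\ \alpha_j^2\rho/8\big).$$

**Step 3** *(Termination criterion)*

If $\|v\|\le\alpha_j\rho$, return $x$. Otherwise set $\ell(d,w)=\sum_iv_i(d_ix_i-w_i)$.

**Step 4** *(Cut)*

Replace $E$ by the ellipsoid of least volume containing $E\cap\{\ell\ge\ell(\bar d,\bar w)\}$, and go to Step 1.

The variable $d$ stands for the unknown weights, and $w_i$ stands for $d_ix_i^*$, where $x^*$ is the point sought. In these variables the inequality $\langle v,x-x^*\rangle_D\ge0$ is linear.

The mapping $F$ is evaluated only at $x$ and $\bar x$, and both lie in $K$. Step 4 is the central-cut ellipsoid update. It takes $O(n^2)$ real operations and multiplies the volume by at most $e^{-1/(4n+2)}$ [7, Chapter 3].

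## 4. Global Convergence

We begin by showing that $v$ separates $x$ from the target in a metric that is not too ill-conditioned. Fix $j,y,\rho$, and write $x^*=J_{\mu_j}(y)$, $\alpha=\alpha_j$ and $\omega=\omega_j$.

**Lemma 4.1.** *If $j>1$, suppose that the calls at level $j-1$ achieve their prescribed accuracy. There is a diagonal matrix $\tilde D$ with entries in $[\omega,1]$ such that every $v$ computed in Step 2 lies within distance $\alpha^2\rho/8$ of a vector $r$ satisfying*

$$\|x-x^*\|_{\tilde D}\le\frac2\tau\|r\|_{\tilde D},\qquad\langle r,x-x^*\rangle_{\tilde D}\ge\frac14\|r\|^2_{\tilde D}. \tag{6}$$

*Proof.* Let $\Phi(z)=J_{\mu_{j-1}}(ty+(1-t)z)$ for $z\in R^n$. Since $\mu_{j-1}(x^*-ty-(1-t)x^*)=\mu_j(x^*-y)$, we have $\Phi(x^*)=x^*$. By Lemma 2.2, the Lipschitz constant of $\Phi$ for $\|\cdot\|_D$ is at most
$$(1-t)(1-16\kappa^2)^{-1/2}\le\sqrt{1-t}\le1-2\tau .$$
Take $\tilde D$ from Lemma 2.4 with $M=M_{\mu_{j-1}}$. For $\|\cdot\|_{\tilde D}$, the mapping $\Phi$ is then $(1-\tau)$-Lipschitz, and by Lemma 2.3, $F$ is $6n$-Lipschitz. For any $z$, the vector $r=z-\Phi(z)$ satisfies $\|z-x^*-r\|_{\tilde D}\le(1-\tau)\|z-x^*\|_{\tilde D}$. Therefore
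$$\|z-x^*\|_{\tilde D}\le\|r\|_{\tilde D}/\tau,\qquad\langle r,z-x^*\rangle_{\tilde D}\ge\|r\|_{\tilde D}^2/2 .$$
So (6) holds whenever $\|z-x\|_{\tilde D}\le\|r\|_{\tilde D}/4$.

For $j>1$, take $z=x$. For $j=1$, take
$$z=x+\frac{F(\bar x)-F(x)}{(1-t)\mu_0}.$$
By (3), $\Phi(z)=\bar x$, so $r=v$. Since $(1-t)\mu_0\ge30n$,
$$\|z-x\|_{\tilde D}\le\tfrac15\|\bar x-x\|_{\tilde D}\le\tfrac15\big(\|r\|_{\tilde D}+\|z-x\|_{\tilde D}\big).$$
This is the required bound. ∎

**Lemma 4.2.** *$\mathrm{SOLVE}(j,y,\rho)$ stops after $O(n^2\log(n/(\alpha_j\rho)))$ iterations and returns a point of $K$ within distance $\rho$ of $J_{\mu_j}(y)$.*

*Proof.* We use induction on $j$, so that Lemma 4.1 applies. If the test in Step 3 succeeds, then $\|r\|\le2\alpha\rho$. By (6),
$$\|x-x^*\|\le\frac{4\alpha\rho}{\tau\sqrt\omega}=\rho .$$
If the test fails, then $\|r\|\ge\alpha\rho/2$, and so $\|r\|_{\tilde D}\ge2\alpha^2\rho/\tau$. Again by (6),

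$$\langle v,x-x^*\rangle_{\tilde D}\ge\frac14\|r\|^2_{\tilde D}-\frac{\alpha^2\rho}{4\tau}\|r\|_{\tilde D}\ge\frac18\|r\|_{\tilde D}^2\ge g:=\frac{\alpha^4\rho^2}{2}. \tag{7}$$

Let $P=\{(d,w):0\le w_i\le d_i\le1\ \forall i\}$. It has volume $2^{-n}$ and lies in the initial ball. It contains $\zeta^*=(\tilde d,\tilde Dx^*)$, where $\tilde d$ is the diagonal of $\tilde D$. Put $\lambda=g/(4n)$ and $P^*=(1-\lambda)\zeta^*+\lambda P\subset P$.

The cuts from Step 1 retain all of $P$. A functional $\ell$ from Step 3 vanishes at the center of $E$, and $\ell(\zeta^*)\ge g$ by (7). Also $|\ell|\le2n$ on $P$, because $\|v\|_\infty\le2$. Hence $\ell\ge(1-\lambda)g-2n\lambda\ge0$ on $P^*$.

Thus $E$ always contains $P^*$, whose volume is $\lambda^{2n}2^{-n}$. The initial volume is at most $(2\sqrt{2n})^{2n}$. So there are at most $2n(4n+2)\log(4\sqrt n/\lambda)$ cuts. ∎

**Theorem 4.3.** *Let $F\in\mathcal P_n(\kappa)$ with $\kappa\le1/6$. Then $\mathrm{SOLVE}(q,x^0,\epsilon/6)$ returns an $\epsilon$-solution within the bounds of Theorem 1.1(i). If $\kappa=0$ and $\epsilon_k\to0$, the whole sequence of points returned for the tolerances $\epsilon_k$ converges to a solution of (1).*

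*Proof.* The output is an $\epsilon$-solution by Lemma 4.2 and (4). We have $\tau\ge\epsilon/(240n)$, $M_{\mu_0}=2$, and $\mu_{j-1}>\epsilon$ for $j\le q$. Therefore
$$\log(1/\alpha_1)=O(n\log(n/\epsilon)),\qquad\log(1/\alpha_j)=O(n^2\log(n/\epsilon)).$$
Every tolerance in the recursion thus satisfies $\log(1/\rho)=O(qn^2\log(n/\epsilon))$, and every call makes $O(qn^4\log(n/\epsilon))$ iterations. The recursion has depth $q$, and an iteration at level 1 uses at most two evaluations. If $q=1$, there is a single call with $O(n^3\log(n/\epsilon))$ iterations.

Now let $\kappa=0$, so that $q=1$ and $\mu_1=\epsilon$. It suffices to show that $x_\mu=J_\mu(x^0)$ converges to a solution as $\mu\to0$, and we use Browder's argument [2]. Every cluster point of $x_\mu$ solves (1). For any solution $\hat x$, the complementarity conditions and (2) give $\langle x_\mu-x^0,x_\mu-\hat x\rangle_D\le0$. Two cluster points $x',x''$ therefore satisfy
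$$\langle x'-x^0,x'-x''\rangle_D\le0,\qquad\langle x''-x^0,x''-x'\rangle_D\le0 .$$
Adding these gives $x'=x''$. ∎

For an arbitrary handicap we use nested bisection.

**Theorem 4.4.** *The bound of Theorem 1.1(ii) is attained by a deterministic feasible method.*

*Proof.* Put $F^\epsilon(x)=F(x)+\epsilon(x-x^0)$ and $M=M_\epsilon$. For $z\in[0,1]^{n-k}$, let $X_k(z)\in K$ be the point whose last $n-k$ coordinates are $z$ and which satisfies the first $k$ conditions (1) for $F^\epsilon$. It exists by Brouwer's theorem. By Lemma 2.1 it is unique and $M$-Lipschitz in $z$. Note that $X_0$ is the identity and $X_n=J_\epsilon(x^0)$.

Fix $k\ge1$ and $z$, and let $g(s)=F^\epsilon_k(X_{k-1}(s,z))$. Apply the $P_0$ property to $X_{k-1}(s,z)$ and $X_{k-1}(s',z)$, where $s<s'$. The index that it provides is not larger than $k$, since the later coordinates agree. It is not smaller than $k$, by complementarity. Hence $g(s')-g(s)\ge\epsilon(s'-s)$. Moreover $X_k(z)=X_{k-1}(s^*,z)$, where $s^*$ solves the scalar MCP for $g$.

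To approximate $X_k(z)$ to within $\rho$, compute $X_{k-1}$ recursively to within $\rho'=\epsilon\rho/(3M)$, keeping the prescribed coordinates exact. This gives $g$ to within $\rho'$. Bisect $[0,1]$ according to the computed signs. A step can discard $s^*$ only if $s^*$ is within $\rho'/\epsilon$ of the midpoint. After $\lceil\log_2(3M/\rho)\rceil$ steps we therefore have an $s$ with $|s-s^*|\le2\rho/(3M)$. The computed value of $X_{k-1}(s,z)$ is then within $\rho$ of $X_k(z)$.

Start with $k=n$ and $\rho=\epsilon/6$. Each of the $n$ nested searches has $O(n^2\log(n/\epsilon))$ steps, and (4) completes the proof. ∎

## 5. The Lower Bound

We now prove Theorem 1.1(iii). We may assume $q=n$, since further coordinates can be added with $F_i(x)=x_i-1/2$.

The solution will be the intersection of $n$ randomly wrinkled hypersurfaces. The mapping reveals nothing about the $k$th of them except at points very close to the first $k-1$. A generic change of basis makes the loss of monotonicity caused by the wrinkles small enough for (2). We choose this basis first. Put
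$$\sigma=16^{-n},\qquad\gamma=\frac{\sigma^2}{9n^4},\qquad\delta=\frac{\kappa\gamma}{8n^2}.$$

**Lemma 5.1.** *There is a matrix $Q\in R^{n\times n}$, with singular values in $[\sigma,n]$, such that for all $X,W\in R^n$,*

$$\sum_i|X_i\,(Q^\top W)_i|+\sum_k|(QX)_k\,W_k|\ge\gamma\|X\|\|W\|. \tag{8}$$

*Proof.* Choose the entries independently and uniformly in $[-1,1]$, so that $\|Q\|\le n$. If a $k\times k$ submatrix has a singular value below $\sigma$, then one of its columns is within $\sigma\sqrt k$ of the span of the others. A unit normal to this span has an entry of modulus at least $k^{-1/2}$. So for a given column this event has probability at most $k\sigma$. There are fewer than $4^n$ square submatrices, and $4^nn^2\sigma<1$. We can therefore fix $Q$ so that all singular values of all square submatrices are at least $\sigma$.

Suppose that $n$ of the $2n$ entries of $(X,QX)$ have modulus at most $s$. Let them be the entries of $X_I$ and $(QX)_J$. Then $Q_{JI^c}$ is square, and
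$$Q_{JI^c}X_{I^c}=(QX)_J-Q_{JI}X_I .$$
It follows that $\|X\|\le\sqrt n\,s\,(1+(1+n)/\sigma)\le3n^2s/\sigma$. Hence at least $n+1$ entries of $(X,QX)$ have modulus at least $\sigma\|X\|/(3n^2)$.

In the same way, at least $n+1$ entries of $(Q^\top W,W)$ have modulus at least $\sigma\|W\|/(3n^2)$. The two sets of positions intersect, which gives (8). ∎

Fix three $C^\infty$ functions on $R$:

- $\beta\ge0$ vanishes outside $(-1,1)$, with $\sum_{z\in\mathbb Z}\beta(s-z)=1$ and $|\beta'|\le2$;
- $\psi$ is odd, with $\psi(s)=s$ on $[0,1/2]$, $\psi=1$ on $[1,\infty)$ and $0\le\psi'\le2$;
- $\chi$ takes values in $[0,1]$, equals 1 on $[-1/4,1/4]$, vanishes outside $[-1/2,1/2]$, and has $|\chi'|\le5$.

In particular $|\chi'|\le5\psi'$. Let $m\ge2n+2$ be an integer. Starting from $a_n=\gamma$, define downwards in $k$

$$\eta_k=3^{-m-n-3}a_k,\qquad h_{k-1}=\frac{\eta_k}{8m^n},\qquad a_{k-1}=\frac{\delta h_{k-1}}4, \tag{9}$$

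and put $\lambda_k=\eta_1(\delta/5)^{k-1}/(8n^2)$.

Let $\xi_{k,z}$, for $1\le k\le n$ and $z=(z_{k+1},\dots,z_n)\in\mathbb Z^{n-k}$, be independent and uniform on $[0,1]$. Define
$$\theta_k(p)=a_k\sum_z\xi_{k,z}\prod_{j>k}\beta(p_j/h_k-z_j),\qquad u_k(p)=p_k-\theta_k(p).$$
Thus $\theta_k$ depends only on $p_{k+1},\dots,p_n$, and $\theta_n$ is a random constant. We have $0\le\theta_k\le a_k$ and $|\partial_j\theta_k|\le\delta$. Finally, let

$$G_k(u)=\lambda_k\,\psi(u_k/\eta_k)\prod_{j<k}\chi(u_j/\eta_j),\qquad F(x)=Q^\top G\big(u(Q(x-x^0))\big). \tag{10}$$

**Lemma 5.2.** *For every outcome of the $\xi_{k,z}$, the $C^\infty$ mapping $F$ is 1-Lipschitz and satisfies (2) with all $d_i=1$.*

*Proof.* Take two points. Let $X$, $U$, $\Delta G$ and $Y$ be the corresponding differences of $x$, $u$, $G$ and $F$. The bound on $\partial_j\theta_k$ gives
$$\|U-QX\|\le n\delta\|QX\|\le n^2\delta\|X\| .$$
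The Jacobian of $G$ is lower triangular, with
$$0\le\partial_jG_j\le\frac{2\lambda_j}{\eta_j}\le\frac1{4n^2},\qquad|\partial_jG_k|\le\delta\,\partial_jG_j\quad(k>j).$$
The last inequality follows from $|\chi'|\le5\psi'$ and $\lambda_k\le\delta\lambda_j/5$.

Let $W_j$ be $U_j$ times the mean of $\partial_jG_j$ over the segment joining the two values of $u$. Then
$$U_jW_j\ge0,\qquad\|\Delta G-W\|\le n\delta\|W\|,\qquad\|Y-Q^\top W\|\le n^2\delta\|W\| .$$
In particular, $\|Y\|\le2n\|W\|\le\|U\|/(2n)\le\|X\|$.

Put $\nu=n^2\delta\|X\|\|W\|$, $A=\sum_kU_kW_k\ge0$ and $B=\sum_i|X_iY_i|$. The estimates above and (8) give
$$X^\top Y\ge A-2\nu,\qquad A+B+2\nu\ge\gamma\|X\|\|W\|=8\nu/\kappa .$$
If $X^\top Y\ge0$, then (2) holds for this pair. Otherwise $A<2\nu$, and so $B\ge4\nu/\kappa$. Then
$$\sum_i\max\{X_iY_i,0\}=\tfrac12(B+X^\top Y)\ge\nu/\kappa,$$
and $\sum_i\varphi_\kappa(X_iY_i)\ge-2\nu+4\nu\ge0$. ∎

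**Lemma 5.3.** *The MCP for $F$ has a unique solution $x^*$. It lies in $[1/4,3/4]^n$, and $F'(x^*)$ is nonsingular. If*

$$\epsilon<\frac{\sigma\lambda_n}{164n}, \tag{11}$$

*then at every $\epsilon$-solution we have $|u_k|\le\eta_k/4$ for all $k$.*

*Proof.* Back substitution gives a unique $p^*$ with $u(p^*)=0$, and $\|p^*\|\le\sqrt n\,\gamma$. The point $x^*=x^0+Q^{-1}p^*$ lies in $[1/4,3/4]^n$, and $F(x^*)=0$. Its Jacobian is $Q^\top\mathrm{diag}(\lambda_k/\eta_k)\,u'(p^*)\,Q$. This is nonsingular because $u'$ is unit upper triangular.

Let $x$ be an $\epsilon$-solution, with $\epsilon$ as in (11). If $|F_i(x)|>\epsilon$, then either $F_i(x)>0$ and $x_i\le\epsilon$, or $F_i(x)<0$ and $x_i\ge1-\epsilon$. In both cases $(x_i-x_i^*)F_i(x)\le-|F_i(x)|/8$. For the other indices this product is at most $\epsilon$. By (2), the numbers $|F_i(x)|$ that exceed $\epsilon$ have sum at most $40n\epsilon$. Hence $\|F(x)\|\le41n\epsilon$, and so $\|G\|<\lambda_n/4$.

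If $k$ were the first index with $|u_k|>\eta_k/4$, then (10) would give $|G_k|\ge\lambda_k/4\ge\lambda_n/4$. So no such index exists. For $\epsilon=0$ we further get $0=G_k=\lambda_ku_k/\eta_k$ for all $k$, which proves uniqueness. ∎

Now consider a deterministic method that evaluates $F$ at $x^1,\dots,x^T$. We extend its rule arbitrarily, but measurably, to sequences of answers that cannot occur. Put $p^t=Q(x^t-x^0)$ and
$$H_k=\{t:\ |u_j(p^t)|\le\eta_j\ \text{ for all } j\le k\},\qquad H_0=\{1,\dots,T\}.$$
Two facts follow from (10).

- If $t\notin H_{k-1}$, the germ of $F$ at $x^t$ can be computed without $\theta_k$.
- If $t\in H_{k-1}\setminus H_k$, the only information about $\theta_k$ that it requires is the sign of $u_k(p^t)$.

A method that has found one of the hypersurfaces can follow it cheaply over a short distance. The next proof therefore counts clusters of evaluation points.

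**Lemma 5.4.** *If $T<(m/2)^n$, then $H_n\ne\emptyset$ with probability at most $n3^{-m/2}\le1/9$.*

*Proof.* Put $T_k=T(2/m)^k$. For $1\le k\le n$, let $S_k$ be the event that the vectors $(p^t_k,\dots,p^t_n)$, $t\in H_{k-1}$, can be covered by at most $T_{k-1}$ sets of diameter at most $\eta_k/2$. Distances in this proof are in the maximum norm. Let $S_{n+1}$ be the event $H_n=\emptyset$. Since $S_1$ always holds, it suffices to show that

$$\Pr(S_k\text{ holds and }S_{k+1}\text{ fails})\le3^{-m/2}. \tag{12}$$

Fix $k$ and condition on all $\theta_j$ with $j\ne k$. Let $Z_t$ be the set of $z\in\mathbb Z^{n-k}$ with $|p^t_j/h_k-z_j|\le1$ for all $j>k$. The variables $\xi_{k,z}$, $z\in Z_t$, determine the germ of $\theta_k$ at $p^t$.

We replay the method with the help of an advice string over $\{+,-,0\}$, exposing the variables $\xi_{k,z}$ gradually. Whether $t\in H_{k-1}$ can be decided from $p^t$ without $\theta_k$. Steps with $t\notin H_{k-1}$ are answered directly. For $t\in H_{k-1}$ we use the first rule that applies.

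1. If some variable indexed by $Z_t$ is already exposed, expose all of them and compute the answer.
2. If an earlier *marked* point is within $\eta_k/2$ of $p^t$ in the coordinates $k,\dots,n$, answer as if $|u_k(p^t)|>\eta_k$, using the sign of the earliest such point.
3. Read the next advice symbol. If it is $+$ or $-$, mark $p^t$ with this sign and answer as if $|u_k(p^t)|>\eta_k$ with this sign. If it is $0$, expose the variables indexed by $Z_t$ and compute the answer.

The *correct* symbol is $0$ if $|u_k(p^t)|\le2\eta_k$, and the sign of $u_k(p^t)$ otherwise. The function $u_k$ is 2-Lipschitz in the coordinates $k,\dots,n$. So with correct advice Rule 2 gives true answers, and the replay coincides with the real run.

Consider this correct replay. The marked points are pairwise more than $\eta_k/2$ apart in the coordinates $k,\dots,n$. On $S_k$ there are therefore at most $T_{k-1}$ of them.

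Every $t\in H_k$ is handled by Rule 1 or by a symbol $0$. A point handled by Rule 1 is within $2h_k$, in the coordinates $k+1,\dots,n$, of an earlier point at which variables were exposed. Following these links backwards, every $t\in H_k$ is within $2Th_k$ of a point at which a $0$ was read. For $k<n$, (9) gives $4Th_k\le\eta_{k+1}/2$. For $k=n$, a nonempty $H_n$ requires at least one $0$, while $T_n<1$. In both cases, $S_{k+1}$ can fail only if at least $r:=\lfloor T_k\rfloor+1$ zeros are read.

The event in (12) thus implies the following. For some string of length $\lfloor T_{k-1}\rfloor+r$, the replay with that string reads at least $r$ zeros, and the first $r$ of them are correct.

Fix any such string, and stop the replay if the string runs out. Each $p^t$ is now determined by the variables exposed before step $t$. When a $0$ is read, no variable indexed by $Z_t$ has been exposed. Conditionally on the past, these variables are therefore still independent and uniform. The number $\theta_k(p^t)/a_k$ is a convex combination of at most $2^n$ of them, so one has weight at least $2^{-n}$. The conditional probability that this $0$ is correct is thus at most
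$$2^n\cdot4\eta_k/a_k\le3^{-m-1}.$$
Its correctness is decided by the variables exposed at this step, so these bounds multiply.

Summing over all strings, the probability in (12) is at most
$$3^{T_{k-1}+r}\,3^{-(m+1)r}=3^{T_{k-1}-mr}\le3^{-mr/2}\le3^{-m/2},$$
because $mr>mT_k=2T_{k-1}$. ∎

*Proof of Theorem 1.1(iii).* By (9),
$$\eta_1=\gamma\,3^{-n(m+n+3)}\Big(\frac{\delta}{32m^n}\Big)^{n-1}.$$
Since $\log(\kappa/\delta)=O(n)$, there is an absolute constant $C_1$ such that
$$\frac{\sigma\lambda_n}{164n}\ge\kappa^{2n-2}\exp\big(-C_1n(m+n\log m)\big).$$
Take $m=\lfloor b/(3C_1n)\rfloor$. If $b\ge Cn^2\log(n+1)$ with $C$ large enough, then $m\ge2n+2$ and $m\ge n\log m$. Since $\epsilon=\kappa^{2n-2}e^{-b}$, condition (11) follows.

Count the output of a method as one further evaluation, and suppose that the total is less than $(m/2)^n$. By Lemmas 5.3 and 5.4, a deterministic method then returns an $\epsilon$-solution of the random problem (10) with probability at most $1/9$. Averaging over the random choices of a randomized method, we find an outcome of the $\xi_{k,z}$ on which it succeeds with probability at most $1/9$. By Lemmas 5.2 and 5.3, this problem has all the stated properties. Hence
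$$N(n,\kappa,\epsilon)\ge(m/2)^n-1\ge(m/4)^n\ge(cb/n)^n .\qquad ∎$$

## 6. Conclusions

For Lipschitz problems on a bounded box, the two weakenings of monotonicity in (2) behave very differently. Unknown constant weights, of any size, still allow a feasible method with polynomial complexity whose outputs converge to a solution. Weights that vary with the pair of points, by any fixed amount, rule out polynomial complexity. For fixed $n\ge2$, the logarithmic bound of the monotone case is lost when $\kappa$ passes the scale $\sqrt\epsilon$. Further powers of $\log(1/\epsilon)$ appear at the scales $\epsilon^{1/4},\epsilon^{1/6},\dots$, until the exponent reaches $n$.

Our bounds count evaluations in exact arithmetic. The lower bound uses nonlinear mappings and says nothing about linear problems with sufficient matrices. We have not treated unbounded boxes, and we do not claim that the powers of $n$ in Theorem 1.1 are optimal.
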